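\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}

\title{Managing Persuasion with Bounded Bias:\\ The Optimality of Sliding Quota Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver commits to a decision rule without knowing the sender's bias or the experiments she can run. Bergemann, Gan and Li showed that a fixed quota minimizes worst-case generalized regret when every state-independent bias, however large, is possible. We solve the problem for every set of such biases, bounded or even finite, whose spread in all directions exceeds an explicit threshold. The threshold is finite whenever the best fixed quota beats ignoring the sender's additional information. With ties broken in the receiver's favor, an optimal rule is a \emph{sliding quota}: the quota moves with the payoff that the experiment delivers, along a schedule that solves a convex program. Above the threshold, we characterize exactly when a fixed quota remains optimal for a bounded set. For ordinary regret and an arbitrary set of biases, rules with finitely many tiers come arbitrarily close to a factor three of the optimum.
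\end{abstract}

\noindent{\small\textbf{\textit{JEL---}} D47, D82, D83}

\section{Introduction}

\subsection{Motivation}

Consider a bank that asks a credit officer to design a screening procedure for loan applicants. The officer cares about profit, but she may also like or dislike lending as such. The bank does not know her taste, or which procedures she could build. One remedy is to fix the share of approved applications in advance and let the screening determine only who is approved. The officer then has no reason to withhold a better procedure.

\citet{BGL}, henceforth BGL, prove that such a quota is the optimal decision rule under a family of worst-case criteria. Their receiver regards every state-independent bias as possible, and the proof depends on this. If a rule responds to two experiments with slightly different action frequencies, the adversary picks a bias large enough to make that difference decisive. The smaller the difference, the larger the bias must be. The argument therefore does not identify the optimal rule for a bank that can put some bound, even a generous one, on the officer's taste for lending.

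We study the same problem when the bias is known to lie in a set $B$. The receiver can now let the quota respond to performance. A better experiment raises the part of the payoff that the two parties share. If the quota moves slowly enough as that payoff rises, no sender in $B$ gains by holding information back. We call such a rule a \emph{sliding quota rule}.

Our main result (Theorem~\ref{thm:main}) is that, with ties broken in the receiver's favor, a sliding quota rule is optimal among all decision rules whenever
\[
\beta(B)\ \ge\ D+\frac{2(1+\kappa)D^2}{G}.
\]
Here $\beta(B)$ is the radius of the largest ball around zero in the closed convex hull of $B$, up to additive constants. The number $D$ is the receiver's largest stake in any state, $\kappa$ is the weight on the benchmark in the regret criterion, and $G$ is the amount by which the best fixed quota improves on ignoring the sender's additional information. The numbers of actions and states are arbitrary but finite, and $B$ need not be convex or symmetric. With two actions, two possible biases are enough. When all biases are possible, the schedule must be constant and we recover Theorem~1 of BGL.

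The difficulty is that a bounded bias gives the receiver a second instrument. He can leave a gap in the payoffs that his rule delivers, and use the jump across the gap to pay for tailoring the quota to each experiment above it. We show that above the threshold such gaps never help. The proof adds noise to experiments to handle high payoff levels, and adds information to handle low ones.

We then ask when the quota should actually slide (Theorem~\ref{thm:fixed}). For a bounded set above the threshold, a fixed quota is optimal if and only if its worst-case regret can be forced using experiments that all have the same value. Otherwise it is strictly suboptimal for every bounded set, and it loses an amount of exact order $1/\beta$ when the bias is only known to be at most $\beta$. In a family of binary examples with large $\beta$, we find a linear optimal schedule in closed form.

Some threshold is needed, and no finite threshold works in general when $G=0$ (Proposition~\ref{prop:limits}). Below the threshold we do not determine the exact optimum. For ordinary regret we give multiplicative guarantees instead (Theorem~\ref{thm:approx}).

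\subsection{Related Work}

The model is that of BGL, who add receiver commitment to the persuasion problem of \citet{KG}. We take from them the quota rule, its formulation as a transport problem, and the device of testing a rule on small menus that contain the least informative experiment. They also treat purely state-independent and arbitrary state-dependent sender preferences. In each case the class of preferences is unbounded. The generalized regret criterion is due to \citet{ABB}.

The idea of making every type of agent act as if she shared the principal's objective is the aligned delegation of \citet{Frankel}. Quotas also support communication in \citet{CH}, \citet{JS} and \citet{LL}. A sliding quota is aligned in this sense relative to the set $B$, although it does not hold the distribution of actions fixed.

\citet{GS} minimize worst-case regret when an agent privately knows which projects are available. Their two-tier mechanism holds down the agent's payoff from inferior proposals so that she does not hide better ones. Our rules use the same principle. In their model the agent's payoff from a proposal is observed, whereas here it depends on an unknown bias. Among recent papers on robust delegation, \citet{AGH} show that convex delegation sets are max-min optimal under rich uncertainty about the agent's trade-offs, and \citet{He} study regret when the distribution of the state is unknown. In those models the agent observes the state and does not choose an experiment.

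\section{Model}

\subsection{Payoff Environment}

A receiver (he) chooses an action from a finite set $A$. The state lies in a finite set $\Omega$ and has a common prior $\rho$ with full support. The receiver's utility is $u(a,\omega)$. The sender (she) has utility $u(a,\omega)+b(a)$, where $b\in\reals^A$ is her bias. Let
\[
D=\max_{\omega,a,a'}\,[u(a,\omega)-u(a',\omega)],
\]
and assume $D>0$.

An experiment is a distribution $\pi$ over posteriors $\mu\in\Delta\Omega$ with mean $\rho$. Fix an experiment $\lo$, and let $\Sigma$ be the set of experiments that Blackwell dominate it. This set is convex and weakly compact, and it contains the fully revealing experiment $\pi_1$. The sender's \emph{menu} is a compact set $\Pi\subseteq\Sigma$ that contains $\lo$.

The receiver first commits to a decision rule $\alpha:\Sigma\times\Delta\Omega\to\Delta A$. The sender then picks $\pi\in\Pi$, a posterior $\mu$ is drawn, and the action is drawn from $\alpha(\pi,\mu)$. Both players care only about the \emph{outcome}
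\[
x(\pi)=(q(\pi),w(\pi)),
\]
where $q(\pi)\in\Delta A$ is the marginal distribution of the action and $w(\pi)$ is the receiver's expected payoff. The sender maximizes $w(\pi)+b\cdot q(\pi)$ and breaks ties in the receiver's favor. Remark~\ref{rem:ties} covers other tie-breaking rules.\footnote{A rule is evaluated on the pairs $(b,\Pi)$ at which the sender's problem has a solution. This convention does not affect Theorem~\ref{thm:main}: our lower bounds use menus with at most three elements, and sliding quota rules always admit a best response. Rules are Borel, and the selections below can be taken Borel by the measurable maximum theorem.}

Write $u(a,\mu)$ for expected utility at the posterior $\mu$. The \emph{value} of an experiment is
\[
u^*(\pi)=\int\max_a u(a,\mu)\,d\pi(\mu).
\]
On $\Sigma$ it takes every value between $y_0=u^*(\lo)$ and $y_1=u^*(\pi_1)$. The receiver's best payoff from $\pi$ under a quota $q\in\Delta A$ is
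\[
U(q,\pi)=\max\{\mathbb E\,u(a,\mu):\ a\sim q,\ \mu\sim\pi\},
\]
where the maximum is over couplings. Every rule satisfies $w(\pi)\le U(q(\pi),\pi)$.

\subsection{Robustness and Regret}

The receiver knows only that $b$ belongs to a nonempty set $B\subseteq\reals^A$. If he knew $(b,\Pi)$, his optimal payoff would be $\max_{\pi\in\Pi}u^*(\pi)$ (BGL, Proposition~2). For $\gamma\in[0,1)$, generalized regret is $\gamma$ times this benchmark minus $1-\gamma$ times his actual payoff. We divide by $1-\gamma$ and put $\kappa=\gamma/(1-\gamma)$. The \emph{regret of a rule} is thus
\[
\sup_{b\in B,\ \Pi}\Big[\kappa\max_{\pi\in\Pi}u^*(\pi)-w(\pi_{b,\Pi})\Big],
\]
where $\pi_{b,\Pi}$ is the sender's choice. Let $R(B)$ be its infimum over all decision rules. Ordinary regret is the case $\kappa=1$, and max-min utility is the case $\kappa=0$.

Adding a function of the state to $u$ shifts the regret of every rule by the same constant. Except in the examples, we therefore assume $0\le u\le D$.

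\paragraph{The Spread of the Biases}
Let $\|q-q'\|=\frac12\sum_a|q(a)-q'(a)|$. The \emph{spread} of $B$ is
\[
\beta(B)=\inf_{q\ne q'}\ \sup_{b\in B}\ \frac{b\cdot(q-q')}{\|q-q'\|}.
\]
The ball $B_\beta=\{b:\max_a b(a)-\min_a b(a)\le\beta\}$ has spread $\beta$. The set $\reals^A$ studied by BGL has infinite spread. A set of only $|A|$ biases, each putting a bonus of $(|A|-1)\beta$ on a different action, has spread at least $\beta$. When $B$ is fixed and has positive spread, we write $\beta=\beta(B)$ and $\theta=D/\beta$.

Say that $(q,w)$ \emph{dominates} $(q',w')$, written $(q,w)\succeq(q',w')$, if
\[
w+b\cdot q\ \ge\ w'+b\cdot q'\qquad\text{for all }b\in B.
\]
This relation is closed and transitive. If the spread is positive, dominance implies
\begin{equation}\label{eq:speed}
w\ge w'\quad\text{and}\quad\|q-q'\|\le (w-w')/\beta .
\end{equation}

\section{Managing Persuasion With a Fixed Quota}

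A fixed quota $q$ responds to every $\pi$ with a coupling that attains $U(q,\pi)$. The bias term is then constant, so the sender maximizes $U(q,\cdot)$ on her menu. The least regret of a fixed quota is
\[
R^Q=\min_{q}\max_{\pi\in\Sigma}\,[\kappa u^*(\pi)-U(q,\pi)].
\]
A receiver who ignores all information beyond $\lo$ has regret $\kappa y_1-y_0$. The gain from the best fixed quota is
\[
G=\kappa y_1-y_0-R^Q\ \ge 0 .
\]

We begin with some properties of $U$. Parts (b) and (c) describe the two perturbations used in the main proof. Proofs omitted from the text are in the Appendix.

\begin{lemma}[Perturbing Quotas and Experiments]\label{lem:U}\leavevmode
\begin{enumerate}
\item[(a)] The functions $u^*$ and $U$ are continuous. The function $U$ is concave in $q$ and nondecreasing in the Blackwell order, and $|U(q,\pi)-U(q',\pi)|\le D\|q-q'\|$.
\item[(b)] For $\pi\in\Sigma$ and $\lambda\in[0,1]$ there is $\pi^-_\lambda\in\Sigma$ such that, for all $q$,
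\[
u^*(\pi^-_\lambda)\ge u^*(\pi)-\lambda D,\qquad U(q,\pi^-_\lambda)\le(1-\lambda)U(q,\pi)+\lambda y_0 .
\]
\item[(c)] The experiment $\pi^+_\lambda=(1-\lambda)\pi+\lambda\pi_1\in\Sigma$ satisfies, for all $q$,
\[
u^*(\pi^+_\lambda)=(1-\lambda)u^*(\pi)+\lambda y_1,\qquad U(q,\pi^+_\lambda)\le U(q,\pi)+\lambda D .
\]
\item[(d)] $y_1-y_0\le(1-1/|A|)D$.
\end{enumerate}
\end{lemma}

For positive spread, part (a) and \eqref{eq:speed} give an inequality that we use repeatedly:
\begin{equation}\label{eq:key}
x(\pi)\succeq(q',w')\quad\Longrightarrow\quad U(q',\pi)\ \ge\ w(\pi)-\theta\,(w(\pi)-w').
\end{equation}

Now take any rule, and let $r$ be its regret. Define the \emph{target} of an experiment, the highest target, and the outcome of $\lo$ by
\[
t(\pi)=\kappa u^*(\pi)-r,\qquad T=t(\pi_1),\qquad (q_0,w_0)=x(\lo).
\]
The receiver earns at least $t(\pi)$ whenever $\pi$ is on the menu.

\begin{lemma}[Restrictions on an Arbitrary Rule]\label{lem:nec}
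We have $w_0\ge t(\lo)$. If $t(\pi)>w_0$, then $w(\pi)\ge t(\pi)$, and $x(\pi)\succeq x(\pi')$ for every $\pi'\in\Sigma$ with $w(\pi')<t(\pi)$.
\end{lemma}

\begin{proof}
The first claim follows from the menu $\{\lo\}$. Suppose $t(\pi)>w_0$ and $w(\pi')<t(\pi)$; the choice $\pi'=\lo$ always qualifies. On the menu $\{\lo,\pi',\pi\}$ the receiver must earn at least $t(\pi)$, and neither $\lo$ nor $\pi'$ gives him that much. Hence every sender in $B$ chooses $\pi$. This yields both conclusions.
\end{proof}

\begin{proposition}[Loss from a Fixed Quota]\label{prop:fixed}
If $\beta(B)>0$, then
\[
R^Q-D^2/\beta(B)\ \le\ R(B)\ \le\ R^Q .
\]
\end{proposition}

\begin{proof}
Take a rule with regret $r$. If $t(\pi)\le w_0$, then $U(q_0,\pi)\ge U(q_0,\lo)\ge w_0\ge t(\pi)$. If $t(\pi)>w_0$, then Lemma~\ref{lem:nec} and \eqref{eq:key} give $U(q_0,\pi)\ge t(\pi)-\theta D$. So the fixed quota $q_0$ has regret at most $r+\theta D$. The upper bound holds because a fixed quota is a decision rule.
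\end{proof}

With infinite spread this is the theorem of BGL. With finite spread it leaves open both the value $R(B)$ and the form of the optimal rule.

\section{Regret Minimizing Decision Rule}

We first find the best sliding quota rule. We then compare it with all decision rules, and finally with the fixed quota.

\subsection{Optimal Sliding Quotas}

Call $Q:\reals\to\Delta A$ an \emph{aligned schedule} if $w\mapsto w+b\cdot Q(w)$ is nondecreasing for every $b\in B$. Suppose $\beta>D$. By \eqref{eq:speed}, an aligned schedule is $(1/\beta)$-Lipschitz. Hence $w\mapsto U(Q(w),\pi)$ is a contraction with modulus $\theta<1$.

\begin{definition}[Sliding Quota Rules]
Let $\beta(B)>D$ and let $Q$ be an aligned schedule. The \emph{sliding quota rule} with schedule $Q$ responds to $\pi$ with an optimal coupling for the quota $Q(w)$, where $w$ is the unique solution of
\[
w=U(Q(w),\pi).
\]
\end{definition}

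The rule makes the best use of the signal given the quota, and the quota depends on the experiment only through the resulting payoff. A constant schedule is a fixed quota.

To optimize over schedules, it is convenient to index the quota by the value of the experiment. Let $\Phi(B)$ be the set of maps $\phi:[y_0,y_1]\to\Delta A$ such that $y\mapsto\kappa y+b\cdot\phi(y)$ is nondecreasing for every $b\in B$. Define
\begin{equation}\label{eq:program}
R^S(B)=\inf_{\phi\in\Phi(B)}\ \sup_{\pi\in\Sigma}\ \big[\kappa u^*(\pi)-U(\phi(u^*(\pi)),\pi)\big].
\end{equation}
The constraints are linear and the objective is convex. Constant maps are feasible, so $R^S(B)\le R^Q$.

\begin{lemma}[Best Sliding Quota]\label{lem:impl}
Suppose $\beta(B)>D$. Under a sliding quota rule, every sender in $B$ chooses an experiment that maximizes the receiver's payoff on her menu. Program \eqref{eq:program} has a solution, and $R^S(B)$ is the least regret of a sliding quota rule.
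\end{lemma}

\begin{proof}
The fixed point $w(\pi)$ is continuous in $\pi$, and the sender's payoff is a nondecreasing function of it. This proves the first claim. Since $s-U(Q(s),\pi)$ is strictly increasing in $s$,
\begin{equation}\label{eq:fp}
w(\pi)\ge s\iff U(Q(s),\pi)\ge s .
\end{equation}
In particular $w(\pi)\ge w(\lo)$. Hence the rule has regret at most $r$ if and only if $w(\pi)\ge\kappa u^*(\pi)-r$ for all $\pi$. In that case $\phi(y)=Q(\kappa y-r)$ is feasible in \eqref{eq:program}, and by \eqref{eq:fp} its objective is at most $r$.

Conversely, $\Phi(B)$ is a closed family of $(\kappa/\beta)$-Lipschitz maps, and the objective is continuous in the uniform norm. By the Arzel\`a--Ascoli theorem there is a solution $\phi$. Extend it by constants outside $[y_0,y_1]$, and set
\begin{equation}\label{eq:Q}
Q(w)=\phi\big((w+R^S(B))/\kappa\big).
\end{equation}
If $\kappa=0$, then $\phi$ is constant and we let $Q$ be that constant. The schedule $Q$ is aligned. At $s=\kappa u^*(\pi)-R^S(B)$ we have $U(Q(s),\pi)\ge s$. By \eqref{eq:fp}, the regret is at most $R^S(B)$.
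\end{proof}

\subsection{The Optimality of the Sliding Quota Rule}

Define the threshold
\[
\beta_0=D+\frac{2(1+\kappa)D^2}{G},
\]
with $\beta_0=\infty$ if $G=0$.

\begin{theorem}[Optimality of Sliding Quota Rules]\label{thm:main}
Let $\gamma\in[0,1)$, and let $B$ be any set of biases with $\beta(B)\ge\beta_0$. Then $R(B)=R^S(B)$. For any solution $\phi$ of \eqref{eq:program}, the sliding quota rule with schedule \eqref{eq:Q} is optimal among all decision rules.
\end{theorem}

The threshold is finite under a mild condition on the primitives.

\begin{proposition}[Finite Threshold]\label{prop:G}
Suppose that in each state the best action beats every other action by at least $g>0$. Then
\[
G\ \ge\ \min\Big\{1,\frac{\kappa g}{g+D}\Big\}\,(y_1-y_0).
\]
\end{proposition}

If $\kappa=0$ or $y_1=y_0$, the menu $\{\lo\}$ alone forces regret $\kappa y_1-y_0$, so a fixed quota is optimal for every $B$. Apart from these cases, $\beta_0$ can be infinite only if two actions tie for best in some state.

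\begin{remark}\label{rem:ties}
Lemma~\ref{lem:nec}, and hence the lower bound in Theorem~\ref{thm:main}, holds under any tie-breaking rule. Mixing $\phi$ with a constant quota, with weight $\delta>0$ on the constant, makes the sender's payoff strictly increasing in $w$ and adds at most $\delta D$ to the regret. So in Theorem~\ref{thm:main}, tie-breaking can affect whether the value is attained, but not the value itself.
\end{remark}

The idea of the proof is to draw a schedule through the outcomes of an arbitrary rule. Lemma~\ref{lem:nec} lets us select outcomes that dominate one another in sequence, and we join them by line segments. The danger is that a segment crosses a gap in the rule's payoffs, and that some experiment whose target lies in the gap does badly with the interpolated quota.

Suppose first that this target is well above $y_0$. A noisier version of the experiment must also clear the gap. Noise is costly at that level, so the original experiment has payoff to spare. Suppose next that the target is well below $T$. If the rule gave the experiment a quota far from the schedule, a slightly better experiment would have to dominate two distant outcomes. That requires a larger increase in payoff than a little extra information can provide. The threshold $\beta_0$ ensures that every target falls in one of these two regions.

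\begin{lemma}[A Chain of Outcomes]\label{lem:chain}
For any rule and any $\eps>0$ there are points $z_k=(q_k,w_k)$, $k=0,\dots,n$, with $z_0=x(\lo)$ and $w_n>T-\eps$, such that:
\begin{enumerate}
\item[(i)] if $t(\pi)>w_k$, then $x(\pi)\succeq z_k$ and $w(\pi)\ge t(\pi)$;
\item[(ii)] for $k<n$ we have $w_k+\eps\le T$, $z_{k+1}\succeq z_k$, and
\[
w_{k+1}=\inf\{w(\pi):t(\pi)\ge w_k+\eps\}\ \ge\ w_k+\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) holds for $z_0$ by Lemma~\ref{lem:nec}. Given $z_k$, stop if $w_k>T-\eps$. Otherwise the set in (ii) contains $w(\pi_1)$. Take a minimizing sequence of experiments whose outcomes converge, and let $z_{k+1}$ be the limit. Property (i) for $z_k$ and closedness of $\succeq$ give (ii). If $t(\pi)>w_{k+1}$, then by Lemma~\ref{lem:nec} we have $w(\pi)\ge t(\pi)$, and $x(\pi)$ dominates all late outcomes of the sequence. So it dominates $z_{k+1}$, which is (i). The process stops because each step raises $w_k$ by at least $\eps$.
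\end{proof}

Let $Q$ be the piecewise linear map with $Q(w_k)=q_k$, constant outside $[w_0,w_n]$. It is aligned because $z_{k+1}\succeq z_k$. Suppose the spread is positive. For $s\ge w_k$ we have $\|Q(s)-q_k\|\le(s-w_k)/\beta$. Together with \eqref{eq:key} and Lemma~\ref{lem:U}(a), this shows that every $\pi'$ with $t(\pi')>w_k$ satisfies
\begin{equation}\label{eq:chain}
U(Q(s),\pi')\ \ge\ s+(1-\theta)\,(w(\pi')-s)-2\theta\,(s-w_k)\qquad\text{for all }s\ge w_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:impl}, it suffices to show that a rule with regret $r$ satisfies $R^S(B)\le r$. Since $R^S(B)\le R^Q$, we may assume $r\le R^Q$. If $\beta=\infty$, the claim follows from Proposition~\ref{prop:fixed}. So let $\beta$ be finite. Then $G>0$, $\kappa>0$ and $0<\theta<1$. The hypothesis $\beta\ge\beta_0$ gives
\begin{equation}\label{eq:window}
2\theta\kappa D+\frac{2\theta D}{1-\theta}\ \le\ \frac{2(1+\kappa)D^2}{\beta-D}\ \le\ G\ \le\ T-y_0 .
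\end{equation}

Fix $\eps>0$, and take the chain and the schedule $Q$ constructed above. We claim that
\begin{equation}\label{eq:claim}
U(Q(t(\pi)),\pi)\ \ge\ t(\pi)-2|A|\eps\qquad\text{for all }\pi\in\Sigma .
\end{equation}
Given the claim, $\phi(y)=Q(\kappa y-r)$ lies in $\Phi(B)$ and has objective at most $r+2|A|\eps$. Letting $\eps\to0$ proves the theorem.

Fix $\pi$ and write $s=t(\pi)\le T$. If $s\le w_0$, then $U(Q(s),\pi)\ge U(q_0,\lo)\ge w_0\ge s$. Otherwise let $k$ be the largest index with $w_k<s$, and note that $w(\pi)\ge s$. If $s<w_k+\eps$, then \eqref{eq:chain} with $\pi'=\pi$ gives $U(Q(s),\pi)\ge s-2\eps$. We may therefore assume $s\ge w_k+\eps$. Then $k<n$, and
\[
w_k+\eps\ \le\ s\ \le\ w_{k+1}\ \le\ w(\pi).
\]

\paragraph{Case 1: $s-y_0\ge2\theta\kappa D$.}
Put $\lambda=(s-w_k-\eps)/(\kappa D)$. Since $w_k\ge t(\lo)$, we have $s-w_k\le\kappa(y_1-y_0)$. So $0\le\lambda\le1-1/|A|$ by Lemma~\ref{lem:U}(d).

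The experiment $\pi^-_\lambda$ has target at least $s-\kappa\lambda D=w_k+\eps$. Hence $w(\pi^-_\lambda)\ge w_{k+1}\ge s$. By \eqref{eq:chain} and Lemma~\ref{lem:U}(b),
\[
s-2\theta(s-w_k)\ \le\ U(Q(s),\pi^-_\lambda)\ \le\ (1-\lambda)U(Q(s),\pi)+\lambda y_0 .
\]
In the present case $\lambda(s-y_0)\ge2\theta(s-w_k-\eps)$, so
\[
(1-\lambda)\,[U(Q(s),\pi)-s]\ \ge\ \lambda(s-y_0)-2\theta(s-w_k)\ \ge\ -2\theta\eps .
\]
As $1-\lambda\ge1/|A|$, this proves \eqref{eq:claim}.

\medskip
In the remaining cases $s-y_0<2\theta\kappa D$, and \eqref{eq:window} implies
\begin{equation}\label{eq:low}
(1-\theta)(T-s)>2\theta D .
\end{equation}

\paragraph{Case 2: \eqref{eq:low} holds and $w(\pi)\ge T$.}
We have $s-w_k\le D$, because $0\le w_k<s\le w(\pi)\le D$. By \eqref{eq:chain} and \eqref{eq:low},
\[
U(Q(s),\pi)\ \ge\ s+(1-\theta)(T-s)-2\theta D\ \ge\ s .
\]

\paragraph{Case 3: \eqref{eq:low} holds and $w(\pi)<T$.}
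Write
\[
\tau=w_{k+1},\qquad \delta=\|q(\pi)-q_{k+1}\|,\qquad e=U(q_{k+1},\pi)-s,\qquad M=\frac{D}{T-s}.
\]
Take $\lambda$ with $(w(\pi)-s)/(T-s)<\lambda\le1$, and let $(q',w')=x(\pi^+_\lambda)$. The target of $\pi^+_\lambda$ is $s+\lambda(T-s)>w(\pi)\ge\tau$. So $(q',w')$ dominates $x(\pi)$ by Lemma~\ref{lem:nec}, and it dominates $z_{k+1}$ by Lemma~\ref{lem:chain}(i). The triangle inequality and \eqref{eq:speed} give
\[
\beta\delta\ \le\ (w'-w(\pi))+(w'-\tau)\ \le\ 2(w'-\tau).
\]
By Lemma~\ref{lem:U}(c) and \eqref{eq:key},
\[
s+e+\lambda D\ \ge\ U(q_{k+1},\pi^+_\lambda)\ \ge\ \tau+(1-\theta)(w'-\tau)\ \ge\ \tau+\tfrac12(1-\theta)\beta\delta .
\]
Letting $\lambda$ decrease to its lower bound, we obtain
\[
e+M(w(\pi)-s)\ \ge\ \tau-s+\tfrac12(1-\theta)\beta\delta .
\]
Moreover $w(\pi)\le U(q(\pi),\pi)\le s+e+D\delta$. Therefore
\[
(1+M)\,e\ \ge\ \tau-s+\big[\tfrac12(1-\theta)\beta-MD\big]\delta .
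\]
Inequality \eqref{eq:low} says that $M<(1-\theta)/(2\theta)$. Hence the bracket is positive and $1+M<1/\theta$. It follows that $e\ge\theta(\tau-s)$. Finally, $\|Q(s)-q_{k+1}\|\le(\tau-s)/\beta$, so
\[
U(Q(s),\pi)\ \ge\ s+e-\theta(\tau-s)\ \ge\ s .
\]
This completes the proof of \eqref{eq:claim}.
\end{proof}

\subsection{When the Fixed Quota Remains Optimal}

A schedule can separate experiments of different values, but \eqref{eq:program} assigns a single quota to each value. This suggests comparing $R^Q$ with
\[
R^1=\sup_{y\in[y_0,y_1]}\min_q f(q,y),\qquad\text{where}\quad f(q,y)=\max_{\pi\in\Sigma:\,u^*(\pi)=y}\,[\kappa y-U(q,\pi)].
\]
This is the regret that the adversary can force if it must announce the value of the experiment before the quota is set. It does not depend on $B$, and $R^1\le R^S(B)\le R^Q$ for every $B$.

\begin{theorem}[Fixed Versus Sliding Quotas]\label{thm:fixed}\leavevmode
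\begin{enumerate}
\item[(i)] If $R^1=R^Q$, a fixed quota is optimal for every $B$ with $\beta(B)\ge\beta_0$.
\item[(ii)] If $R^1<R^Q$, no fixed quota is optimal for any bounded $B$. There is a constant $c>0$, independent of $\beta$, such that
\[
c/\beta\ \le\ R^Q-R(B_\beta)\ \le\ D^2/\beta\qquad\text{for all }\beta>D .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and $R^1\le R^S(B)\le R^Q$.

For (ii), note that $\kappa>0$, since $\kappa=0$ gives $R^1=R^Q=-y_0$. Let $\eta=(R^Q-R^1)/2$. For each $y$ choose $q_y$ with $f(q_y,y)\le R^1$. By compactness of $\Sigma$, the function $f(q_y,\cdot)$ is upper semicontinuous, so it is below $R^Q-\eta$ on a neighborhood of $y$. Cover $[y_0,y_1]$ by finitely many such neighborhoods, and average the corresponding quotas with a subordinate Lipschitz partition of unity. Since $f$ is convex in $q$, the resulting map $\psi$ satisfies $f(\psi(y),y)\le R^Q-\eta$ for all $y$.

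Let $\ell\ge\kappa/D$ be a Lipschitz constant of $\psi$, and let $q^*$ attain $R^Q$. For $\beta>D$ put $\lambda=\kappa/(\ell\beta)<1$ and $\phi=(1-\lambda)q^*+\lambda\psi$. This map is $(\kappa/\beta)$-Lipschitz, so it lies in $\Phi(B_\beta)$. By convexity its objective is at most $R^Q-\lambda\eta$. Lemma~\ref{lem:impl} gives the lower bound with $c=\kappa\eta/\ell$, and Proposition~\ref{prop:fixed} gives the upper bound. Every bounded $B$ lies in some $B_\beta$ with $\beta>D$, and then $R(B)\le R(B_\beta)<R^Q$.
\end{proof}

\section{Binary Actions}

Let $A=\{0,1\}$. We identify a quota with the probability of action $1$, and a bias with $b(1)-b(0)$. Suppose that $B$ has convex hull $[-\beta,\beta]$; for example, $B=\{-\beta,\beta\}$. Then $\Phi(B)$ consists of the $(\kappa/\beta)$-Lipschitz maps into $[0,1]$.

\subsection{Binary States}\label{sec:example}

We use a case of the binary example in BGL. There are two equally likely states. Action $0$ pays zero. Action $1$ pays $-1$ in the bad state and $m\in(\frac12,1]$ in the good state. The experiment $\lo$ is uninformative, and $\kappa=1$. Put $H=(1+m)/2$.

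\begin{proposition}[A Linear Schedule]\label{prop:example}
In this example $R^Q=\big(\sqrt H-\sqrt{m/(1+m)}\big)^2$.
\begin{enumerate}
\item[(i)] If $m=1$, then $R^1=R^Q=\frac32-\sqrt2$, and the fixed quota $\frac12$ is optimal for all $\beta\ge5+4\sqrt2$.
\item[(ii)] If $m<1$ and $\beta$ is sufficiently large, then $R(B)=r$, where
\begin{gather*}
\sqrt r=S\sqrt H-\sqrt{\frac{m}{1+m}\Big(1+\frac{1-m}{2\beta}\Big)-H(1-S^2)},\\
S=\frac{m\sqrt{1+1/\beta}+\sqrt{1-m/\beta}}{1+m}.
\end{gather*}
A solution of \eqref{eq:program} is
\[
\phi(y)=H+r-2\sqrt{rH(1+1/\beta)}+y/\beta .
\]
\end{enumerate}
\end{proposition}

When $m<1$, the worst experiment for a low quota is more valuable than the worst experiment for a high quota. The receiver therefore raises the quota with the value of the experiment, as fast as a sender who dislikes action $1$ will tolerate. Since $S=1+O(\beta^{-2})$, his gain is
\[
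R^Q-R(B)=\frac{1-m}{2\beta}\Big(\sqrt{\frac m2}-\frac m{1+m}\Big)+O(\beta^{-2}),
\]
which is positive for large $\beta$. Hence $R^1<R^Q$. In this family, a fixed quota can be optimal for a bounded set of biases only at the symmetric point $m=1$.

\subsection{Optimal Binary Schedule}

Now allow any finite state space, any $\lo$ and any $\kappa$. By concavity, the set $\{q:U(q,\pi)\ge\kappa u^*(\pi)-r\}$ is a closed interval. Denote it by $[q^-_r(\pi),q^+_r(\pi)]$ when it is nonempty. The value of \eqref{eq:program} is then determined by pairs of experiments.

\begin{proposition}[Pairs of Experiments]
We have $R^S(B)\le r$ if and only if all these intervals are nonempty and
\[
q^-_r(\pi)-q^+_r(\pi')\ \le\ \frac\kappa\beta\,|u^*(\pi)-u^*(\pi')|\qquad\text{for all }\pi,\pi'\in\Sigma .
\]
At the least such $r$, a solution of \eqref{eq:program} is
\[
\phi(y)=\max\Big\{0,\ \sup_{\pi\in\Sigma}\Big[q^-_r(\pi)-\frac\kappa\beta\,|u^*(\pi)-y|\Big]\Big\}.
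\]
\end{proposition}

\begin{proof}
The program attains its value by compactness. So $R^S(B)\le r$ means that some $(\kappa/\beta)$-Lipschitz map has $\phi(u^*(\pi))\in[q^-_r(\pi),q^+_r(\pi)]$ for every $\pi$. This implies the inequalities. Conversely, the displayed map, which is the extension formula of \citet{McShane}, is $(\kappa/\beta)$-Lipschitz. At $y=u^*(\pi')$ it is at least $q^-_r(\pi')$ by construction, and at most $q^+_r(\pi')$ by the inequalities.
\end{proof}

\section{Small Biases}

In this section $\kappa=1$. We first show that Theorem~\ref{thm:main} needs a hypothesis of the kind it has.

\begin{proposition}[Limits of Sliding Quotas]\label{prop:limits}\leavevmode
\begin{enumerate}
\item[(i)] In the example of Section~\ref{sec:example} with $m=1$, we have $R(B)<R^S(B)$ whenever $\beta<\frac32-\sqrt2$.
\item[(ii)] There is an environment with $G=0$ in which $R(B)<R^S(B)$ for every bounded $B$.
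\end{enumerate}
\end{proposition}

In both examples the receiver gains by letting experiments of equal value use different quotas. The following rules allow a controlled amount of such discretion.

\begin{definition}[Tiered Rules]
Let $z_j=(q_j,w_j)$, $j=0,\dots,n$, satisfy $z_{j+1}\succeq z_j$ and $w_{j+1}>w_j$, with $z_0$ attainable under $\lo$. Tier $j$ consists of the outcomes $x=(q,w)$ with $x\succeq z_j$, $w\ge w_j$ and, if $j<n$, $z_{j+1}\succeq x$. The \emph{tiered rule} assigns to each experiment the receiver's best attainable outcome in the highest tier that the experiment can reach.
\end{definition}

\begin{theorem}[Guarantees Below the Threshold]\label{thm:approx}
Let $\kappa=1$.
\begin{enumerate}
\item[(i)] If $\beta(B)>D$, the best sliding quota rule has regret at most $(1+2D/\beta(B))\,R(B)$.
\item[(ii)] For every nonempty $B$ and every $\eta>0$, some tiered rule has regret at most $3R(B)+\eta$.
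\end{enumerate}
\end{theorem}

Neither part requires $G>0$, and the second also covers biases of known sign. Both rest on the fact that a rule with regret $r$ satisfies $w(\pi)\le u^*(\pi)=t(\pi)+r$, which limits the size of its gaps.

\section{Conclusion}

With unrestricted biases, the optimal rule of BGL aligns the sender's incentives with the receiver's and holds the distribution of actions fixed. The first property extends to every set of biases with spread at least $\beta_0$. For bounded sets of this kind, the second extends exactly when $R^1=R^Q$. In the remaining cases the receiver should let the quota move with performance.

Two questions remain open. One is the exact optimum below the threshold. The other concerns mechanisms that ask the sender to report her bias and her menu. BGL show that reports do not help when all biases are possible. Our lower bound compares the outcomes of different experiments under a single decision rule, and we do not claim that it extends to such mechanisms.

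\appendix

\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
(a) Continuity of $u^*$ and joint continuity of $U$ are established in the proof of Lemma~2 of BGL. Concavity follows by mixing couplings. Monotonicity holds because a more informative experiment can simulate a less informative one. For the Lipschitz bound, take an optimal coupling for $(q,\pi)$. A maximal coupling of $q$ and $q'$ changes the action with probability $\|q-q'\|$, and each change costs at most $D$.

(b) We use a version of the truth-or-noise garbling of \citet{LS}. Since $\pi$ dominates $\lo$, there are random posteriors $\nu\sim\lo$ and $\mu\sim\pi$ with $\mathbb E[\mu\mid\nu]=\nu$. Let $\pi^-_\lambda$ be the law of $\mu'=(1-\lambda)\mu+\lambda\nu$. Then $\mathbb E[\mu'\mid\nu]=\nu$, so $\pi^-_\lambda\in\Sigma$. Because $0\le u\le D$,
\[
u^*(\pi^-_\lambda)\ge(1-\lambda)u^*(\pi)\ge u^*(\pi)-\lambda D .
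\]
Extend an optimal coupling of $a\sim q$ and $\mu'$ to a joint law of $(a,\mu',\mu,\nu)$. By linearity,
\[
U(q,\pi^-_\lambda)=(1-\lambda)\,\mathbb E\,u(a,\mu)+\lambda\,\mathbb E\,u(a,\nu)\le(1-\lambda)U(q,\pi)+\lambda y_0 .
\]

(c) The function $u^*$ is affine. Take an optimal coupling for $(q,\pi^+_\lambda)$, together with an indicator of the component of the mixture. On the fully revealing component, which has probability $\lambda$, replace the posterior by an independent draw from $\pi$. The result is a coupling of $q$ and $\pi$, and the payoff falls by at most $\lambda D$.

(d) Since $u\ge0$, a uniformly random action earns at least $y_1/|A|$. So $y_0\ge y_1/|A|$, and $y_1\le D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Let $\underline q$ and $\bar q$ be the distributions of optimal actions under $\lo$ and $\pi_1$. Take $\pi\in\Sigma$ with value $y$. The optimal action given the posterior differs from the best action in the realized state with probability at most $(y_1-y)/g$. Its distribution is therefore within $(y_1-y)/g$ of $\bar q$. By Lemma~\ref{lem:U}(a),
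\[
U(\bar q,\pi)\ge y_1-(1+D/g)(y_1-y),\qquad U(\underline q,\pi)\ge y_0 .
\]
Let $\lambda=\min\{1,\kappa g/(g+D)\}$ and $q=(1-\lambda)\underline q+\lambda\bar q$. By concavity,
\[
\kappa y-U(q,\pi)\ \le\ \kappa y_1-y_0-\lambda(y_1-y_0)-[\kappa-\lambda(1+D/g)]\,(y_1-y).
\]
The bracket is nonnegative, so $G\ge\lambda(y_1-y_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $D=1$, $y_0=0$ and $y_1=m/2$. The prior expected payoff of action $1$ is $\bar m=(m-1)/2\le0$.

We first compute $f$. Pooling the posteriors at which the same action is chosen preserves $u^*$ and weakly lowers $U$. So consider a binary experiment of value $y$ that recommends action $1$ with probability $p$. The feasible values are $p\in[y/m,\,H-y]$. The function $U(\cdot,\pi)$ is concave and piecewise linear through $(0,0)$, $(p,y)$ and $(1,\bar m)$. Thus
\[
U(q,\pi)=\min\Big\{\frac{qy}{p},\ \bar m+\frac{(1-q)(y-\bar m)}{1-p}\Big\},
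\]
where a term with zero denominator is omitted. The first term is nonincreasing in $p$ and the second is nondecreasing. Hence
\[
y-f(q,y)=\min\Big\{\frac{qy}{H-y},\ \bar m+\frac{m(1-q)(y-\bar m)}{m-y}\Big\}.
\]
For $r>0$ let $L(x)=H+r-x-rH/x$, with $L(0)=-\infty$. Using $m-\bar m=H$, we get
\begin{equation}\label{eq:L}
f(q,y)\le r\iff q\ge L(y)\ \text{ and }\ m(1-q)\ge L(y-\bar m).
\end{equation}
The same equivalence holds with all three inequalities strict.

Write $\sigma=1/\beta$, and allow $\sigma=0$, which corresponds to fixed quotas. Consider $\phi(y)=c+\sigma y$. By the inequality of arithmetic and geometric means, both conditions in \eqref{eq:L} hold at every $y$ if
\begin{equation}\label{eq:c}
c=H+r-2\sqrt{rH(1+\sigma)},\qquad m(1-c-\sigma\bar m)=H+r-2\sqrt{rH(1-m\sigma)} .
\end{equation}
The two conditions then bind, respectively, at
\[
y_L=\sqrt{rH/(1+\sigma)},\qquad y_R=\bar m+\sqrt{rH/(1-m\sigma)} .
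\]
Eliminating $c$ from \eqref{eq:c} gives
\[
r-2S\sqrt{rH}+H-\frac{m(1-\sigma\bar m)}{1+m}=0,
\]
and the stated $r$ solves this equation. At $\sigma=0$ we have
\[
c=\frac m{1+m},\qquad y_L=H-\sqrt{m/2},\qquad y_R=m-\sqrt{m/2}.
\]
Both points lie in $(0,m/2)$, and $y_L-y_R=(1-m)/2$. Hence, if $\sigma=0$, or if $m<1$ and $\sigma$ is small, $\phi$ takes values in $[0,1]$ and $0<y_R\le y_L<m/2$.

In these cases $\phi$ is feasible and has objective at most $r$. A map $\tilde\phi$ with smaller objective would satisfy $\tilde\phi(y_L)>\phi(y_L)$ and $\tilde\phi(y_R)<\phi(y_R)$. Then $\tilde\phi(y_L)-\tilde\phi(y_R)>\sigma(y_L-y_R)$, which violates the Lipschitz constraint. So the program has value $r$.

Taking $\sigma=0$ gives $R^Q$. Thus $G=m/2-R^Q$, which is positive because $R^Q=y_L^2/H<y_L<m/2$ at $\sigma=0$. Theorem~\ref{thm:main} now gives (ii). If $m=1$ and $\sigma=0$, then $y_L=y_R$, so $R^1=R^Q$. Also $G=\sqrt2-1$ and $\beta_0=5+4\sqrt2$. Theorem~\ref{thm:fixed} gives (i).
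\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) We have $R^S(B)\ge R^1=\frac32-\sqrt2$. Consider the rule that takes an optimal action at every posterior. Under it, a sender with $|b|\le\beta$ sacrifices at most $\beta$ of value. So $R(B)\le\beta$.

(ii) Take five equally likely states and the following payoffs:
\[
\begin{array}{c|rrrrr}
 &\omega_1&\omega_2&\omega_3&\omega_4&\omega_5\\\hline
a=0&0&0&0&0&-2\\
a=1&1&0&-2&-2&-2\\
a=2&1&-2&0&-2&-2\\
a=3&-2&-2&-2&-2&0
\end{array}
\]
Let $\lo$ reveal only whether the state is $\omega_5$. Then $y_0=0$ and $y_1=1/5$.

Let $\pi'$ be the partition $\{\omega_1,\omega_2\},\{\omega_3,\omega_4\},\{\omega_5\}$. Let $\pi''$ be the same partition with $\omega_2$ and $\omega_3$ exchanged. Both have value $1/5$. In each cell of $\pi'$, the four actions have conditional payoffs at most $0,\frac12,-\frac12,0$. So $U(q,\pi')\le(q(1)-q(2))/2$, and by symmetry $U(q,\pi'')\le(q(2)-q(1))/2$. Hence $R^1\ge1/5$. Since $R^Q\le y_1-y_0=1/5$, we have $G=0$ and $R^S(B)=1/5$ for every $B$.

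Now let $B\subseteq B_\beta$, and choose $\eps\in(0,1]$ with $\eps\beta\le1/20$. Let $q^\circ=(\frac45,0,0,\frac15)$. Under $\lo$, this quota can deliver any payoff in $[-\frac45,0]$, by partly exchanging actions $0$ and $3$ between the two signals. Define a rule as follows. If $u^*(\pi)<1/10$, the outcome is $(q^\circ,-1/20)$. Otherwise the outcome is $(q^\circ,0)$ with probability $1-\eps$, and with probability $\eps$ the receiver acts optimally given the posterior.

Outcomes of the second kind pay at least $\eps/10$ and have a quota within $\eps$ of $q^\circ$. Every sender in $B$ strictly prefers them to the first kind. The regret is therefore at most $\max\{3/20,\ 1/5-\eps/10\}<1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take a rule with regret $r\ge0$, and fix $\eps>0$. Recall that $w(\pi)\le t(\pi)+r$, and that $t$ takes every value in $[t(\lo),T]$.

(i) Take the chain of Lemma~\ref{lem:chain} and its schedule $Q$. For $k<n$ some experiment has target exactly $w_k+\eps$, so $w_{k+1}\le w_k+\eps+r$. Let $s=t(\pi)$. If $s\le w_0$, then $U(Q(s),\pi)\ge s$ as before. Otherwise let $k$ be the largest index with $w_k<s$. Then $s-w_k\le r+\eps$ and $w(\pi)\ge s$, so \eqref{eq:chain} gives $U(Q(s),\pi)\ge s-2\theta(r+\eps)$. Letting $\eps\to0$ yields $R^S(B)\le(1+2\theta)r$. Take the infimum over rules and apply Lemma~\ref{lem:impl}.

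(ii) We build a coarser chain, starting from $z_0=x(\lo)$. Given $z_j$, stop and set $n=j$ if $T\le w_j+r+\eps$. Otherwise let $z_{j+1}$ be the outcome of an experiment with target in $(w_j+r+\eps,\ w_j+r+2\eps]$. By Lemma~\ref{lem:nec},
\[
z_{j+1}\succeq z_j,\qquad w_j+\eps<w_{j+1}\le w_j+2r+2\eps .
\]
So the process stops and defines a tiered rule.

Given $\pi$, let $j$ be the largest index with $w_j<t(\pi)$, or $j=0$ if there is none. In all cases
\[
u^*(\pi)=t(\pi)+r\ \le\ w_j+3r+2\eps .
\]
We check that $\pi$ can reach tier $j$. For $j=0$ it can reach $z_0$. For $j>0$, some mixture $\tilde\pi$ of $\pi$ and $\lo$ has target in $(w_j,w_j+\eps]$. Since $\tilde\pi$ is a garbling of $\pi$, its outcome under the original rule is attainable under $\pi$. By Lemma~\ref{lem:nec}, this outcome dominates $z_j$ and pays more than $w_j$. It pays at most $w_j+r+\eps$, so the same lemma shows that $z_{j+1}$ dominates it if $j<n$. Thus it lies in tier $j$.

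Under the tiered rule, outcomes in higher tiers dominate those in lower tiers. Let $\pi$ be the most valuable experiment on the menu, and define $j$ as above. If the sender chooses an outcome in tier $j$ or higher, the receiver earns at least $w_j$. If she chooses one in a lower tier, then $\pi$ is also a best response, and favorable tie-breaking again gives him at least $w_j$. The regret is therefore at most $3r+2\eps$. Taking $r$ close to $R(B)$ and $\eps$ small completes the proof.
\end{proof}

\end{document}
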